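# Maximum likelihood estimation for unrooted 3-leaf trees: a short proof for the CFN model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hill, Roch and Rodriguez determined all maximum likelihood branch lengths of an unrooted 3-leaf tree under the 2-state symmetric (CFN) model, assuming generic data. This paper gives a short proof of their theorem and removes the assumptions on the data. The proof rests on one observation: raising an observed pairwise correlation never lowers the likelihood of any tree. Together with the information inequality, this identifies every maximizer at once, without derivatives and without decomposing the boundary of the parameter space.

## 1. Introduction and preliminaries

This paper concerns the estimation of the three branch lengths of an unrooted 3-leaf tree from binary sequence data. Even in this small problem, the likelihood may be maximized only when a branch has length zero or infinity, and there may be a continuum of maximizers.

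Parks and Goldman [10] used boundary calculations and simulations under the Jukes–Cantor model to predict these outcomes from pairwise distances. For the Cavender–Farris–Neyman (CFN) model, Kosta and Kubjas [7] found data for which no tree with finite branch lengths is optimal. Hobolth and Wiuf [6] showed that maximum likelihood agrees with pairwise estimation when the data lie in the interior of the model. The full solution for generic data is due to Hill, Roch and Rodriguez [5, Theorem 2.4], who maximize the likelihood on each piece of the parameter cube and then compare the results.

Here we instead write down a single candidate and compare it directly with an arbitrary tree. The argument is modelled on the optimality conditions for totally positive distributions of Lauritzen, Uhler and Zwiernik [9], but the only outside result it uses is the information inequality.

The rest of Section 1 fixes notation. Section 2 states the theorem, Section 3 compares the argument with earlier work, and Section 4 contains the proof.

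### 1.1. Data and model of evolution

The tree has one internal vertex, joined to leaf $i\in\{1,2,3\}$ by a branch of length $d_i\in[0,\infty]$. As in [5], we use the parameters $\theta_i:=e^{-2d_i}\in[0,1]$. The letters $i,j,k$ always denote the three leaves in some order, and double subscripts are unordered.

Under the CFN model, the internal vertex receives a uniformly random state $z\in\{-1,1\}$. Given $z$, the leaf states $X_1,X_2,X_3\in\{-1,1\}$ are independent, and $X_i=z$ with probability $(1+\theta_i)/2$. Thus, for $\sigma\in\{-1,1\}^3$,

$$
\mathbb P_\theta[X=\sigma]=\frac1{16}\sum_{z=\pm1}\prod_{i=1}^3(1+z\sigma_i\theta_i)=\frac18\Big(1+\sum_{i<j}\sigma_i\sigma_j\theta_i\theta_j\Big).\tag{1.1}
$$

The data consist of $N\ge1$ independent sites, of which $s_\sigma$ show the pattern $\sigma$. The *observed correlations* are

$$
B_{ij}:=\frac1N\sum_\sigma s_\sigma\sigma_i\sigma_j\in[-1,1],\qquad \mathbf B:=(B_{12},B_{13},B_{23}).
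$$

### 1.2. The maximum likelihood problem

The problem is to determine the set $E_{\rm MLE}$ of maximizers on $[0,1]^3$ of

$$
\ell(\theta):=\sum_\sigma s_\sigma\log\mathbb P_\theta[X=\sigma].
$$

We use the conventions $\log0=-\infty$, $0\log 0=0$ and $0^0=1$.

### 1.3. Fourier coordinates

Say that a pattern has *type* $0$ if it is constant, and *type* $k$ if leaf $k$ differs from the other two. Each type is a pair $\{\sigma,-\sigma\}$. If a distribution on patterns gives mass $w_a$ to type $a$, then the mean of $\sigma_i\sigma_j$ is $x_{ij}=w_0+w_k-w_i-w_j$. Together with $\sum_a w_a=1$, these three equations are equivalent to $w=P(x)$, where $x=(x_{12},x_{13},x_{23})$ and

$$
P_0(x):=\tfrac14(1+x_{12}+x_{13}+x_{23}),\qquad P_k(x):=\tfrac14(1+x_{ij}-x_{ik}-x_{jk}).\tag{1.2}
$$

In particular, $P$ is injective, and the observed type frequencies are $P(\mathbf B)$. By Eq. (1.1), the type probabilities under the model are

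$$
p(\theta):=P(q(\theta)),\qquad\text{where}\quad q(\theta):=(\theta_1\theta_2,\theta_1\theta_3,\theta_2\theta_3).
$$

Let $\Delta$ be the set of $x\in\mathbb R^3$ for which $P(x)$ is a probability vector. It contains $\mathbf B$ and every $q(\theta)$. For $x\in\Delta$, define

$$
L(\theta\mid x):=\prod_{a=0}^3p_a(\theta)^{P_a(x)}.
$$

The two patterns of each type are equally likely, so $\ell(\theta)=N\log L(\theta\mid\mathbf B)-N\log2$. Hence $E_{\rm MLE}$ is the set of maximizers of $L(\,\cdot\mid\mathbf B)$.

## 2. Main result: the 3-leaf MLE for arbitrary data

### 2.1. Key definitions and notation

Following [5], let

$$
\mathcal D:=\{x\in(0,1)^3: x_{12}x_{13}<x_{23},\ \ x_{12}x_{23}<x_{13},\ \ x_{13}x_{23}<x_{12}\}.
$$

The model and the set $\mathcal D$ are symmetric in the leaves, and every permutation of the three pairs comes from a permutation of the leaves. We may therefore label the leaves so that

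$$
B_{12}\le B_{13}\le B_{23}.\tag{2.1}
$$

### 2.2. Statement of main result

**Theorem 2.1.** *Let the data be arbitrary, with the leaves labelled as in Eq. (2.1). If $\mathbf B\in\mathcal D$, then $E_{\rm MLE}$ consists of the single point*

$$
\left(\sqrt{\frac{B_{12}B_{13}}{B_{23}}},\ \sqrt{\frac{B_{12}B_{23}}{B_{13}}},\ \sqrt{\frac{B_{13}B_{23}}{B_{12}}}\right).\tag{2.2}
$$

*If $\mathbf B\notin\mathcal D$, there are three cases.*

*(i) If $B_{13}>0$, then $E_{\rm MLE}=\{(B_{13},B_{23},1)\}$.*

*(ii) If $B_{13}\le0<B_{23}$, then $E_{\rm MLE}=\{\theta\in[0,1]^3:\theta_1=0,\ \theta_2\theta_3=B_{23}\}$.*

*(iii) If $B_{23}\le0$, then $E_{\rm MLE}$ consists of all $\theta\in[0,1]^3$ with at least two zero coordinates.*

*In particular, a maximizer always exists.*

**Remark 2.2.** Theorem 2.4 of [5] is this statement under two further hypotheses: that all four types are observed (A.1), and that the $B_{ij}$ are nonzero and distinct (A.2). The order of the $B_{ij}$ is recorded there by three permutations. Under Eq. (2.1) these are $\pi_1=(1)$, $\pi_2=(132)$ and $\pi_3=(123)$, and cases (i)–(iii) of the two theorems correspond.

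## 3. Discussion of novel contribution

The formulas in Theorem 2.1 are those of [5]. What is added here is the proof, along with the extension to data with ties, zero correlations or unobserved types.

The proof in [5] solves the likelihood equations in the open cube and examines the Hessian using computer algebra. It then treats the 26 faces, edges and vertices in groups, and ranks the resulting candidates with six comparison lemmas. In Section 4, all of this is replaced by one monotonicity lemma and the chain of inequalities (4.1). The three boundary cases share a single candidate, and they separate only at the end, when we list the parameters that give the same distribution as that candidate.

An example shows the mechanism. Take $N=100$ and type counts $(36,29,20,15)$, which is the second example of [5, Section 3] with leaves 1 and 3 exchanged. Then $\mathbf B=(0.02,0.12,0.3)\notin\mathcal D$. Where the likelihood is positive, it is proportional to

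$$
p_0^{36}p_1^{29}p_2^{20}p_3^{15}=\Big(p_0^{36.4}p_1^{28.6}p_2^{19.6}p_3^{15.4}\Big)\Big(\frac{p_1p_2}{p_0p_3}\Big)^{0.4}.
$$

Among all probability vectors, the first factor is largest at $p=(0.364,0.286,0.196,0.154)$, which comes from the tree $\theta=(0.12,0.3,1)$. The second factor is at most $1$ for every tree and equals $1$ for this one. So this tree maximizes both factors at once.

The ingredients have the following sources.

- The inequality $p_ip_j\le p_0p_k$ is well known. Steel and Faller [12, Proposition 2.1] prove a general version for 2-state Markov processes on trees.
- The expansion in the proof of Lemma 4.2 is a form of the classical star–triangle transformation [1, Chapter 6], which presents the leaf distribution as a ferromagnetic Ising model on a triangle.
- The two properties in Claim 1 below correspond to dual feasibility and complementary slackness for ferromagnetic Ising models [9, Corollary 3.7], and Eq. (4.1) is the usual weak duality argument. Gaussian versions of these conditions appear in [11, 8].
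- The boundary candidate is the Markov distribution on a maximum weight spanning forest of the positive correlations, a construction in the spirit of Chow and Liu [3] and of [8].

We know of no earlier proof of the theorem along these lines, and everything needed from this list is verified directly below.

The method depends on the pairwise correlations determining the type frequencies. This fails with four or more leaves, where the likelihood can behave in more complicated ways [2].

## 4. Proof of the main result

### 4.1. Comparisons of likelihoods

We use two comparisons. The first is standard; see [4, Theorem 2.6.3] for its logarithmic form.

**Theorem 4.1 (Information inequality).** *If $w$ and $w'$ are probability vectors of the same length, then $\prod_a (w'_a)^{w_a}\le\prod_a w_a^{w_a}$. Equality holds exactly when $w'=w$.*

The second fixes the tree and varies the data. Inequalities between vectors are coordinatewise.

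**Lemma 4.2 (Monotonicity in the data).** *If $x,y\in\Delta$ and $x\le y$, then $L(\theta\mid x)\le L(\theta\mid y)$ for all $\theta\in[0,1]^3$.*

*Proof.* Both sides are continuous in $\theta$, since their exponents are nonnegative. So we may assume $\theta\in[0,1)^3$, in which case every $p_a=p_a(\theta)$ is positive by the middle expression in Eq. (1.1). By Eq. (1.2),

$$
4\log L(\theta\mid x)=\log(p_0p_1p_2p_3)+\sum_{i<j}x_{ij}\log\frac{p_0p_k}{p_ip_j}.
$$

The coefficient of each $x_{ij}$ is nonnegative because, with $q=q(\theta)$,

$$
\begin{aligned}
16(p_0p_k-p_ip_j)&=\big[(1+q_{ij})^2-(q_{ik}+q_{jk})^2\big]-\big[(1-q_{ij})^2-(q_{ik}-q_{jk})^2\big]\\
&=4(q_{ij}-q_{ik}q_{jk})=4\theta_i\theta_j(1-\theta_k^2)\ \ge\ 0.\qquad\square
\end{aligned}
$$

### 4.2. Final analysis

*Proof of Theorem 2.1.* If $\mathbf B\in\mathcal D$, let $\theta^*$ be the point (2.2), which lies in $(0,1)^3$ by the definition of $\mathcal D$. Otherwise, let

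$$
\theta^*:=(u,v,1),\qquad\text{where}\quad u:=\max(B_{13},0),\quad v:=\max(B_{23},0).
$$

Put $\mathbf B^*:=q(\theta^*)$. Then $\mathbf B^*=\mathbf B$ if $\mathbf B\in\mathcal D$, and $\mathbf B^*=(uv,u,v)$ otherwise.

**Claim 1.** $\mathbf B\le\mathbf B^*$ and $L(\theta^*\mid\mathbf B^*)=L(\theta^*\mid\mathbf B)$.

*Proof of Claim 1.* We may assume $\mathbf B\notin\mathcal D$. For the inequality, only $B_{12}\le uv$ needs checking. If $B_{12}>uv$, then all $B_{ij}$ are positive by Eq. (2.1), so $B_{13}B_{23}=uv<B_{12}\le B_{13}$. This forces $B_{23}<1$, and hence $\mathbf B\in(0,1)^3$. But then also $B_{12}B_{13}<B_{13}\le B_{23}$ and $B_{12}B_{23}<B_{12}\le B_{13}$, so $\mathbf B\in\mathcal D$, a contradiction.

For the equality, Eq. (1.2) gives

$$
4p(\theta^*)=\big((1+u)(1+v),\ (1-u)(1+v),\ (1+u)(1-v),\ (1-u)(1-v)\big).
$$

Collecting powers, we obtain for every $x\in\Delta$

$$
4L(\theta^*\mid x)=(1+u)^{\frac{1+x_{13}}2}(1-u)^{\frac{1-x_{13}}2}\,(1+v)^{\frac{1+x_{23}}2}(1-v)^{\frac{1-x_{23}}2}.
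$$

Now replace $x=\mathbf B$ by $x=\mathbf B^*$. The coordinate $x_{12}$ does not appear. The coordinate $x_{13}$ changes only if $u=0$, and then the two factors involving it equal $1$. The same holds for $x_{23}$ and $v$. So the value is unchanged. $\square$

**Claim 2.** $E_{\rm MLE}=\{\theta\in[0,1]^3:q(\theta)=\mathbf B^*\}$.

*Proof of Claim 2.* For every $\theta\in[0,1]^3$,

$$
L(\theta\mid\mathbf B)\ \le\ L(\theta\mid\mathbf B^*)\ \le\ L(\theta^*\mid\mathbf B^*)\ =\ L(\theta^*\mid\mathbf B).\tag{4.1}
$$

The first step is Lemma 4.2, which applies by Claim 1. The second is Theorem 4.1 with $w=P(\mathbf B^*)=p(\theta^*)$ and $w'=p(\theta)$. The third is Claim 1.

If $p(\theta)\ne p(\theta^*)$, the second step is strict. If $p(\theta)=p(\theta^*)$, the two ends of Eq. (4.1) are equal. So the maximizers are exactly the $\theta$ with $p(\theta)=p(\theta^*)$, and the claim follows since $P$ is injective. $\square$

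It remains to solve $(\theta_1\theta_2,\theta_1\theta_3,\theta_2\theta_3)=\mathbf B^*$ in $[0,1]^3$.

- If $\mathbf B\in\mathcal D$, or in case (i), all entries of $\mathbf B^*$ are positive. Then $\theta_i^2=B^*_{ij}B^*_{ik}/B^*_{jk}$, so $\theta^*$ is the only solution. In case (i), $\theta^*=(B_{13},B_{23},1)$.
- In case (ii), $\mathbf B^*=(0,0,B_{23})$ with $B_{23}>0$. The solutions are given by $\theta_2\theta_3=B_{23}$ and $\theta_1=0$.
- In case (iii), $\mathbf B^*=(0,0,0)$. The solutions are the points with at least two zero coordinates.

This proves the theorem. $\square$
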